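\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Regret Bounds without Stability Terms:\\
A Direct Induction for Relative-Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization, sublinear regret does not require losses
that are Lipschitz in a norm. Zhou, Portella, Schmidt, and Harvey showed
that follow the regularized leader has $O(\sqrt T)$ regret whenever the
losses are Lipschitz \emph{relative} to its regularizer.

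We prove their theorem, with the same hypotheses and constants, by
induction on the regret bound itself. The past regret, as a function of
the comparison point, is bounded by a tangent plane of the regularizer.
The regret of the new round is bounded by the gap between the
regularizer and that plane. Adding the two bounds completes the
induction. The proof uses no regret decomposition, potential function,
or subdifferential calculus, and it never compares consecutive iterates.
The same two inequalities also give the logarithmic, composite, and
mirror descent bounds of that paper.
\end{abstract}

\section{Introduction}

Online convex optimization (OCO) is a repeated game on a convex set
$\X\subseteq\Reals^n$. In round $t$ the player commits to $x_t\in\X$,
is shown a convex loss $f_t$, and pays $f_t(x_t)$. After $T$ rounds, the
player's \emph{regret} against a comparison point $z\in\X$ is
\[
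  \Regret_T(z)\coloneqq\sum_{t=1}^T\big(f_t(x_t)-f_t(z)\big).
\]
Regret $O(\sqrt T)$ is attainable for Lipschitz losses \citep{Zink}, and
$O(\log T)$ for losses that are also strongly convex \citep{HAK}.

\citet{ZPSH} carried these guarantees over to the \emph{relative}
setting, in which a Bregman divergence takes the place of the squared
norm. Their main theorem (in their Section~3.1) is an anytime
$O(\sqrt T)$ bound for \emph{follow the regularized leader} (FTRL). Its
proof has four stages. The Strong FTRL Lemma of \citet{McM} splits the
regret into regularization terms and stability terms. A second lemma,
based on normal cones and the subdifferential sum rule, compares $x_t$
with $x_{t+1}$. Relative Lipschitz continuity then bounds each stability
term, up to a remainder caused by the changing step size. Finally, these
remainders are recombined with the regularization terms.

\paragraph{Our results.}
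We give a complete proof that consists of one difference quotient
(Lemma~\ref{lem:tangent}) and the sum of two inequalities
(Theorem~\ref{thm:main}). The idea is to treat $\Regret_t$ as a concave
\emph{function} of the comparison point. The bound to be proved is then
its own induction hypothesis, and the induction step involves a single
iterate. The first and last stages above disappear, and the second
needs only the definition of a derivative.

A reader interested only in the main theorem can stop after
Section~\ref{sec:sublinear}. The remaining sections apply the argument
to the other regret bounds of \citet{ZPSH}: logarithmic regret, dual
averaging, composite losses, and dual-stabilized mirror descent.

\subsection{Related Work}

Relative smoothness and relative strong convexity were developed by
\citet{BBT} and \citet{LFN}. Relative Lipschitz continuity is due to
\citet{Lu}, who analyzed mirror descent under it. \citet{ABM} proved
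regret bounds under a related Riemannian condition, and \citet{Sav}
treated relative online problems with functional constraints.

The general analyses of FTRL that can be adapted to
Theorem~\ref{thm:main} fall into two families. The first proves a
decomposition of the regret and then bounds terms involving both $x_t$
and $x_{t+1}$. It includes the Strong FTRL Lemma, the regret equality of
\citet[Lemma~7.1]{Ora}, and the forward-regret analysis of \citet{JGS},
which already works with Bregman divergences. Our proof needs no
counterpart of these decompositions.

The second family tracks a potential, namely the minimum value of the
regularized cumulative loss or a corresponding convex conjugate
\citep{Nes}. Its members closest to this paper are the relaxed estimate
sequences of \citet{NS}, which maintain an inequality for all comparison
points, and the analysis of dual averaging for relatively smooth
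functions by \citet[Section~3.2]{LFN}. Adapted to relative Lipschitz
losses, the potential argument is the shortest alternative we know, and
our gain over it is smaller than our gain over the original proof. It
amounts to our two inequalities evaluated at $z=x_{t+1}$. Leaving $z$
free removes the potential, the next iterate, and the final passage from
the potential back to the regret.

The individual ingredients are classical, and we claim only their
arrangement into a direct proof. Lemma~\ref{lem:tangent} restates the
variational inequality for minimizing a smooth plus a convex function,
and its proof is the standard one \citep[Chapter~II]{ET}. It is
equivalent to the three-point property of \citet{CT} and \citet{Tse}.
Using an induction hypothesis at the current leader goes back to the
be-the-leader argument \citep{Han,KV}. Dual stabilization is due to
\citet{FHPF}. Common treatments of mirror descent and dual averaging
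were given by \citet{McM}, \citet{JGS}, and \citet{JKM}.

\section{Formal Definitions}

Let $R$ be a differentiable convex function on an open convex set
containing $\X$. Its \textbf{tangent} at $x\in\X$ and its
\textbf{Bregman divergence} are
\[
  \ell_x(z)\coloneqq R(x)+\ip{\nabla R(x)}{z-x},
  \qquad
  D_R(z,x)\coloneqq R(z)-\ell_x(z)\ge 0.
\]
For a convex function $f\colon\X\to\Reals$, we write $f'(x)$ for a
chosen \textbf{subgradient} at $x$, so that
$f(x)-f(z)\le\ip{f'(x)}{x-z}$ for all $z\in\X$. Let $L,M>0$.

\begin{definition}[Relative Lipschitz continuity]
The function $f$ is \textbf{$L$-Lipschitz continuous relative to $R$} if
\[
  \ip{f'(x)}{x-z}\le L\sqrt{2D_R(z,x)},\qquad\forall x,z\in\X.
\]
\end{definition}

Since $L\sqrt{2D}\le D/\eta+L^2\eta/2$ for $D\ge0$ and $\eta>0$, such a
function satisfies
\begin{equation}\label{eq:lip}
  f(x)-f(z)\le\ip{f'(x)}{x-z}
  \le\frac{R(z)-\ell_x(z)}{\eta}+\frac{L^2\eta}{2},
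  \qquad\forall x,z\in\X,\ \forall\eta>0.
\end{equation}

\begin{definition}[Relative strong convexity]
The function $f$ is \textbf{$M$-strongly convex relative to $R$} if
\begin{equation}\label{eq:sc}
  f(x)-f(z)\le\ip{f'(x)}{x-z}-MD_R(z,x),\qquad\forall x,z\in\X.
\end{equation}
\end{definition}

\citet{ZPSH} impose these conditions on every subgradient, so their
hypotheses imply ours for any choice of $f'$.

\subsection{Conventions and Assumptions}

The losses $f_t\colon\X\to\Reals$ are convex and have a subgradient at
every point of $\X$. We write $g_t\coloneqq f_t'(x_t)$ for the one used
in round $t$. Step sizes $\eta_t$ are positive and non-increasing, and
$\Regret_0\coloneqq0$. As in \citet{ZPSH}, the minimizers that define an
algorithm are taken to exist, and ties are broken arbitrarily.

\section{Follow the Regularized Leader}\label{sec:ftrl}

FTRL with regularizer $R$ plays
\begin{equation}\label{eq:ftrl}
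  x_t\in\argmin_{x\in\X}
  \Big(\sum_{i=1}^{t-1}f_i(x)+\frac{R(x)}{\eta_{t-1}}\Big),
  \qquad\forall t\ge1.
\end{equation}
Up to an additive constant, this objective is
$R/\eta_{t-1}-\Regret_{t-1}$. Thus FTRL minimizes the gap between a
multiple of $R$ and a concave function. At such a point, $R$ can be
replaced by its tangent in an upper bound on the concave function.

\begin{lemma}\label{lem:tangent}
Let $C\colon\X\to\Reals$ be concave, let $\lambda\ge0$ and
$b\in\Reals$, and let $x$ minimize $\lambda R-C$ over $\X$. If
$C(x)\le\lambda R(x)+b$, then $C(z)\le\lambda\ell_x(z)+b$ for all
$z\in\X$.
\end{lemma}

\begin{proof}
For $s\in(0,1]$, concavity and then the minimality of $x$ give
\[
  C(z)-C(x)\le\frac{C(x+s(z-x))-C(x)}{s}
  \le\lambda\,\frac{R(x+s(z-x))-R(x)}{s}.
\]
Let $s\downarrow0$ and add $C(x)\le\lambda R(x)+b$.
\end{proof}

\subsection{Sublinear Regret for Relative Lipschitz Losses}
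\label{sec:sublinear}

\begin{theorem}[{\citealp[Section~3.1]{ZPSH}}]\label{thm:main}
Run \eqref{eq:ftrl} on losses that are $L$-Lipschitz continuous relative
to $R$. If $z\in\X$ and $K\ge R(z)-R(x_1)$, then
\[
  \Regret_T(z)\le\frac{K}{\eta_T}+\sum_{t=1}^T\frac{L^2\eta_{t-1}}{2},
  \qquad\forall T\ge1.
\]
For $\eta_t\coloneqq\sqrt K/(L\sqrt{t+1})$, this is at most
$2L\sqrt{K(T+1)}$.
\end{theorem}

\begin{proof}
Subtract a constant from $R$ so that $R(x_1)=0$. Since $x_1$ minimizes
$R$, we have $R\ge0$ on $\X$. Put
$B_t\coloneqq\sum_{i=1}^tL^2\eta_{i-1}/2$. We show by induction that
\[
  \Regret_t(z)\le\frac{R(z)}{\eta_t}+B_t,\qquad\forall z\in\X.
\]
For $t=0$ this says that $R\ge0$. Suppose it holds for $t-1$. The
function $\Regret_{t-1}$ is concave, and $x_t$ minimizes
$R/\eta_{t-1}-\Regret_{t-1}$. Hence, for all $z\in\X$,
\begin{align*}
  \Regret_{t-1}(z)
  &\le\frac{\ell_{x_t}(z)}{\eta_{t-1}}+B_{t-1}
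  &&\text{(by Lemma~\ref{lem:tangent})},\\
  f_t(x_t)-f_t(z)
  &\le\frac{R(z)-\ell_{x_t}(z)}{\eta_{t-1}}+\frac{L^2\eta_{t-1}}{2}
  &&\text{(by \eqref{eq:lip})}.
\end{align*}
Adding gives $\Regret_t(z)\le R(z)/\eta_{t-1}+B_t\le R(z)/\eta_t+B_t$,
which completes the induction.

For the stated step sizes, $K/\eta_T=L\sqrt{K(T+1)}$, and
$B_T\le L\sqrt{KT}$ because
$\sum_{t=1}^Tt^{-1/2}\le\int_0^Tu^{-1/2}\,du=2\sqrt T$.
\end{proof}

The proof in fact gives $K/\eta_{T-1}$ in place of $K/\eta_T$, and hence
the bound $2L\sqrt{KT}$. This refinement is familiar from the classical
setting \citep{McM}.

\subsection{Logarithmic Regret for Relative Strongly Convex Losses}

\emph{Follow the leader} starts at any $x_1\in\X$ and plays
$x_t\in\argmin_{x\in\X}\sum_{i<t}f_i(x)$. Here $R$ serves only as a
reference function.

\begin{theorem}[{\citealp[Section~3.2]{ZPSH}}]\label{thm:ftl}
If every $f_t$ is $L$-Lipschitz continuous and $M$-strongly convex
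relative to $R$, then follow the leader satisfies
\[
  \Regret_T(z)\le\frac{L^2}{2M}(\log T+1),
  \qquad\forall z\in\X,\ \forall T\ge1.
\]
\end{theorem}

The proof, in Appendix~\ref{app:ftl}, is the same induction. It uses the
fact that $\Regret_{t-1}$ stays concave when $(t-1)MR$ is added to it.

\section{Dual Averaging and Composite Losses}\label{sec:da}

In the composite setting, a known convex function
$\Psi\colon\X\to[0,\infty)$ is added to every loss, and performance is
measured by
\[
  \Regret^\Psi_T(z)\coloneqq
  \Regret_T(z)+\sum_{t=1}^T\big(\Psi(x_t)-\Psi(z)\big).
\]
No Lipschitz condition is placed on $\Psi$. Let each $\tilde f_i$ be
either $f_i$ or its linearization $\ip{g_i}{\cdot}$, and play
\begin{equation}\label{eq:rda}
  x_t\in\argmin_{x\in\X}
  \Big(\sum_{i=1}^{t-1}\big(\tilde f_i(x)+\Psi(x)\big)
  +\frac{R(x)}{\eta_{t-1}}\Big),\qquad\forall t\ge1.
\end{equation}
The first choice is composite FTRL. The second is regularized dual
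averaging \citep{Xiao}, or dual averaging \citep{Nes} when $\Psi=0$.

\begin{theorem}\label{thm:rda}
Run \eqref{eq:rda} on losses that are $L$-Lipschitz continuous relative
to $R$, and suppose $\Psi(x_1)=0$. Then both bounds of
Theorem~\ref{thm:main} hold for $\Regret^\Psi_T(z)$.
\end{theorem}

The proof, in Appendix~\ref{app:rda}, carries one extra copy of $\Psi$
through the induction. The corresponding statements of
\citet[Section~4 and Appendix~D]{ZPSH} differ in two constants. Their
composite bound has $2K/\eta_T$ where ours has $K/\eta_T$. They also
state the bound $2L\sqrt{K(T+1)}$ for the step size
$\sqrt{2K}/(L\sqrt{t+1})$. This appears to be a misprint for the step
size of Theorem~\ref{thm:main}, since the bound can fail with the larger
one (Appendix~\ref{app:step}).

\section{Dual-Stabilized Online Mirror Descent}\label{sec:omd}

Let $\Phi$ be a mirror map. We use only that it is convex and
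differentiable on an open convex set containing $\X$. Given $x_1\in\X$
and coefficients $\gamma_t\in(0,1]$, the dual-stabilized method of
\citet{FHPF}, in its composite form, computes
\begin{equation}\label{eq:omd}
\begin{aligned}
  \hat y_{t+1}&\coloneqq
  \gamma_t\big(\nabla\Phi(x_t)-\eta_tg_t\big)
  +(1-\gamma_t)\nabla\Phi(x_1),\\
  x_{t+1}&\in\argmin_{x\in\X}
  \big(\Phi(x)-\ip{\hat y_{t+1}}{x}+\eta_{t+1}\Psi(x)\big).
\end{aligned}
\end{equation}
The objective is usually written as $D_\Phi(x,y_{t+1})+\eta_{t+1}\Psi(x)$
with $\nabla\Phi(y_{t+1})=\hat y_{t+1}$, which differs from ours by a
constant. The non-composite method is the case $\Psi=0$.

\subsection{Sublinear Regret for Relative Lipschitz Losses}

\begin{theorem}[{\citealp[Sections~5.1 and~5.3]{ZPSH}}]\label{thm:omd}
Run \eqref{eq:omd} with $\gamma_t\coloneqq\eta_{t+1}/\eta_t$ on losses
that are $L$-Lipschitz continuous relative to $\Phi$, and suppose
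$\Psi(x_1)=0$. If $z\in\X$ and $K\ge D_\Phi(z,x_1)$, then
\[
  \Regret^\Psi_T(z)\le\frac{K}{\eta_{T+1}}
  +\sum_{t=1}^T\frac{L^2\eta_t}{2},\qquad\forall T\ge1.
\]
For $\eta_t\coloneqq\sqrt K/(L\sqrt t)$, this is at most
$2L\sqrt{K(T+1)}$.
\end{theorem}

The proof, in Appendix~\ref{app:omd}, applies Lemma~\ref{lem:tangent} to
the previous tangent plus the linearized regret of the current round. It
uses relative Lipschitz continuity only at points of $\X$. The original
proof also invokes it at an unprojected iterate, which may lie outside
$\X$.

\subsection{Logarithmic Regret for Relative Strongly Convex Losses}

\begin{theorem}[{\citealp[Section~5.2]{ZPSH}}]\label{thm:omdlog}
Run \eqref{eq:omd} with $\Psi=0$, $\gamma_t\coloneqq1$, and
$\eta_t\coloneqq1/(Mt)$. If every $f_t$ is $L$-Lipschitz continuous and
$M$-strongly convex relative to $\Phi$, then
\[
  \Regret_T(z)\le\frac{L^2}{2M}(\log T+1),
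  \qquad\forall z\in\X,\ \forall T\ge1.
\]
\end{theorem}

In this case our argument reduces to the usual telescoping proof for
mirror descent (compare \citealp{Lu}). It is included in
Appendix~\ref{app:omd} for completeness.

\section{Conclusions and Discussion}

The regret bound for FTRL comes from the splitting
$R=\ell_{x_t}+D_R(\cdot,x_t)$. The choice of $x_t$ makes the first part
pay for all earlier rounds. Relative Lipschitz continuity says that the
second part pays for the current round, up to $L^2\eta_{t-1}/2$. Neither
fact concerns how far the iterates move, which explains why no norm and
no strong convexity of $R$ are needed.

The proof also covers the classical setting. If $R$ is $1$-strongly
convex in some norm and the subgradients have dual norm at most $L$,
then $\ip{f'(x)}{x-z}\le L\|x-z\|\le L\sqrt{2D_R(z,x)}$. So
Section~\ref{sec:ftrl} can serve as a self-contained proof of the
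textbook anytime bound for FTRL with a differentiable regularizer.

\appendix

\section{Proofs for Section~\ref{sec:ftrl}}\label{app:ftl}

\begin{proof}[Proof of Theorem~\ref{thm:ftl}]
Put $B_t\coloneqq\sum_{i=1}^tL^2/(2Mi)$. Since
$\sum_{i=1}^T1/i\le\log T+1$, it suffices to show that
$\Regret_t\le B_t$ on $\X$. This is clear for $t=0$. Suppose it holds
for $t-1$, and set $\lambda\coloneqq(t-1)M$.

By \eqref{eq:sc}, each $f_i-MR$ has a supporting affine function at
every point of $\X$, and so is convex. Hence
$C\coloneqq\Regret_{t-1}+\lambda R$ is concave. The leader $x_t$
minimizes $\lambda R-C=-\Regret_{t-1}$. Lemma~\ref{lem:tangent} with
$b=B_{t-1}$ gives the first inequality below. The second follows from
\eqref{eq:sc} and from \eqref{eq:lip} with $\eta=1/(Mt)$:
\begin{align*}
  \Regret_{t-1}(z)&\le B_{t-1}-\lambda D_R(z,x_t),\\
  f_t(x_t)-f_t(z)&\le\frac{L^2}{2Mt}+\lambda D_R(z,x_t).
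\end{align*}
Their sum is $\Regret_t(z)\le B_t$.
\end{proof}

\section{Proofs for Section~\ref{sec:da}}

\subsection{Sublinear Regret with Composite Losses}\label{app:rda}

\begin{proof}[Proof of Theorem~\ref{thm:rda}]
Normalize $R$ and define $B_t$ as in the proof of
Theorem~\ref{thm:main}. Either choice of $\tilde f_t$ satisfies
\[
  f_t(x_t)-f_t(z)\le\tilde f_t(x_t)-\tilde f_t(z)\le\ip{g_t}{x_t-z}.
\]
So $\Regret^\Psi_t$ is bounded above by the concave function
\[
  C_t(z)\coloneqq\sum_{i=1}^t
  \big(\tilde f_i(x_i)+\Psi(x_i)-\tilde f_i(z)-\Psi(z)\big),
\]
and $x_t$ minimizes $R/\eta_{t-1}-C_{t-1}$. Suppose that
\begin{equation}\label{eq:hyp}
  C_{t-1}(x_t)+\Psi(x_t)\le R(x_t)/\eta_{t-1}+B_{t-1}.
\end{equation}
For $t=1$ this holds because both sides are zero.
Lemma~\ref{lem:tangent} with $b=B_{t-1}-\Psi(x_t)$, and
inequality~\eqref{eq:lip}, give respectively
\begin{align*}
  C_{t-1}(z)+\Psi(x_t)
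  &\le\frac{\ell_{x_t}(z)}{\eta_{t-1}}+B_{t-1},\\
  \tilde f_t(x_t)-\tilde f_t(z)
  &\le\frac{R(z)-\ell_{x_t}(z)}{\eta_{t-1}}+\frac{L^2\eta_{t-1}}{2}.
\end{align*}
Adding these and using $R\ge0$, we get
$C_t(z)+\Psi(z)\le R(z)/\eta_t+B_t$ for all $z\in\X$. This contains
\eqref{eq:hyp} for round $t+1$, so it holds for every $t\ge1$. The
theorem follows because $\Psi\ge0$.
\end{proof}

\subsection{The Constant in the Step Size}\label{app:step}

Take $\X=\Reals$, $R(x)=x^2/2$, $\Psi=0$, $z=1$, and $f_t(x)=g_tx$ with
$g_t=\pm1$. Then we may take $L=1$ and $K=1/2$. With
$\eta_t=\sqrt{2K}/(L\sqrt{t+1})$, the iterates of \eqref{eq:rda} are
$x_t=-t^{-1/2}\sum_{i<t}g_i$.

Let $T=930$. Set $g_t=1$ for odd $t<900$ and $g_t=-1$ otherwise. The
first $900$ rounds contribute $\sum_{j=1}^{450}(2j)^{-1/2}\ge30-\sqrt2$
to the regret. For $0\le k\le29$, round $901+k$ contributes
$1-k/\sqrt{901+k}\ge1-k/30$, for a total of at least $15.5$. Thus
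\[
  \Regret_T(z)\ge45.5-\sqrt2>44>\sqrt{1862}=2L\sqrt{K(T+1)}.
\]

\section{Proofs for Section~\ref{sec:omd}}\label{app:omd}

Set $R\coloneqq D_\Phi(\cdot,x_1)$. Then $R\ge0$,
$\nabla R=\nabla\Phi-\nabla\Phi(x_1)$, $D_R=D_\Phi$, and $\ell_{x_1}=0$.
By \eqref{eq:lip}, the affine function
$A_t(z)\coloneqq\ell_{x_t}(z)/\eta_t+\ip{g_t}{x_t-z}$ satisfies
\begin{equation}\label{eq:A}
  A_t(z)\le\frac{R(z)}{\eta_t}+\frac{L^2\eta_t}{2},
  \qquad\forall z\in\X.
\end{equation}
Since $\hat y_{t+1}=\nabla\Phi(x_1)+\gamma_t\eta_t\nabla A_t$, the
update \eqref{eq:omd} says that
\begin{equation}\label{eq:update}
  x_{t+1}\text{ minimizes }R-\gamma_t\eta_tA_t+\eta_{t+1}\Psi
  \text{ over }\X.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:omd}]
Here $\gamma_t\eta_t=\eta_{t+1}$. By \eqref{eq:A}, \eqref{eq:update},
and $R/\eta_t\le R/\eta_{t+1}$, Lemma~\ref{lem:tangent} applies at
$x_{t+1}$ with $C=A_t-\Psi$, $\lambda=1/\eta_{t+1}$, and
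$b=L^2\eta_t/2-\Psi(x_{t+1})$. Its conclusion reads
\[
  \ip{g_t}{x_t-z}+\Psi(x_{t+1})-\Psi(z)
  \le\frac{\ell_{x_{t+1}}(z)}{\eta_{t+1}}
  -\frac{\ell_{x_t}(z)}{\eta_t}+\frac{L^2\eta_t}{2}.
\]
Sum over $t=1,\dots,T$. The left side is at least $\Regret^\Psi_T(z)$,
by the subgradient inequality and $\Psi(x_1)=0\le\Psi(x_{T+1})$. The
right side telescopes, with $\ell_{x_1}=0$ and
$\ell_{x_{T+1}}(z)\le R(z)\le K$. This proves the first bound. The
second follows from $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omdlog}]
By \eqref{eq:A} and \eqref{eq:update}, Lemma~\ref{lem:tangent} applies
at $x_{t+1}$ with $C=A_t$, $\lambda=Mt$, and $b=L^2/(2Mt)$. It gives
\[
  \ip{g_t}{x_t-z}
  \le Mt\big(D_R(z,x_t)-D_R(z,x_{t+1})\big)+\frac{L^2}{2Mt}.
\]
Together with \eqref{eq:sc}, this yields
\[
  f_t(x_t)-f_t(z)
  \le M(t-1)D_R(z,x_t)-MtD_R(z,x_{t+1})+\frac{L^2}{2Mt}.
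\]
Sum over $t=1,\dots,T$. The divergences telescope to
$-MTD_R(z,x_{T+1})\le0$, and $\sum_{t=1}^T1/t\le\log T+1$.
\end{proof}

\end{document}
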